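# Trading Delay for Bandwidth: Online Convex Optimization in Any Norm with One Bit per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback is often late because it takes time to transmit. We study online convex optimization in which each gradient stays with a separate client and all clients share a link of $b$ bits per round, so that the precision of an observation determines its delay. We give a black-box reduction from this model to ordinary delayed first-order feedback. It shows that limited bandwidth adds a term to the regret instead of multiplying it, and that, up to logarithms, this term is the same in every norm.

In dimension $k\ge b$ and over $T$ rounds, the added term is $\widetilde O(\sqrt{kT/b}+k^{3/2}/b)$, and regret $\widetilde\Omega(\min\{T,\sqrt{kT/b}\})$ is unavoidable on the unit ball of every norm. For $T\ge k^2/b$, this determines the price of bandwidth, up to logarithms, for every norm and every delay sequence. In particular, one bit per round attains $\widetilde O(\sqrt{kT})$, the worst-case rate with exact gradients, where earlier techniques give $k\sqrt T$. Delay is essential to this result. If every observation must be completed within $\tau\le k$ rounds, the worst-case one-bit rate at long horizons is $\widetilde\Theta(k\sqrt{T/\tau})$.

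## 1 Introduction

In online convex optimization (OCO), a player chooses points from a convex domain, pays convex losses, and learns from their gradients. When the gradient of round $t$ arrives $d_t$ rounds late, the optimal Euclidean regret is of order $\sqrt{T+d_{\rm tot}}$, where $d_{\rm tot}=\sum_t d_t$ (Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015).

Ryabchenko, Attias, and Roy (2026) recently placed predictions and observations on a common timeline and reduced delayed learning to learning with immediate feedback. Their bounds display a clean separation. For example, with two-point bandit feedback in Euclidean space, the regret is $O(\sqrt{d_{\rm tot}}+\sqrt{kT})$: lateness and coarseness of feedback are paid for separately. They propose distributed learning with asynchronous communication as a further use of their model.

In that application, lateness and coarseness have a common cause. Consider a server that receives gradients from many devices over one slow link. It can have a rough description of a gradient now, or an accurate description about $k/b$ rounds later. Generic methods for either choice multiply the regret by $\sqrt{k/b}$. This is optimal in Euclidean space. In other norms, however, the regret with exact gradients can already be of order $\sqrt{kT}$, so the dimension is paid for twice. Whether the second payment is necessary is the main question of this work.

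We show that it is not, provided that feedback is delayed deliberately and on many time scales at once. Our contributions are as follows.

1. **Progressive feedback (Section 3).** We split each gradient into layers of increasing precision, which may arrive at different times. Regret then decomposes into the regret of an arbitrary delayed learner on *imputed* gradients, plus one term per layer (Lemma 3.2). There is no prediction-drift term, so the delayed learner need not be stable.

2. **Auditors in an arbitrary norm (Section 4).** We construct a non-delayed learner with regularization cost $\widetilde O(k)$ whose local norm admits, in every state, a $j$-bit quantizer with error $\widetilde O(1/\sqrt j)$ (Theorem 4.1).

3. **Additive upper bound (Section 5.1).** A wrapper runs any deterministic delayed first-order algorithm over the link. It at most doubles each delay and adds $\widetilde O(\sqrt{kT/b}+k^{3/2}/b)$ to the regret (Theorem 5.1 and Corollary 5.2).

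4. **Matching lower bound (Section 5.2).** The term $\sqrt{kT/b}$ is necessary in every norm (Theorem 5.3). This gives the minimax regret for every delay sequence in terms of its first-order counterpart (Theorem 5.4). It also shows that stochastic convex optimization to accuracy $\varepsilon\le k^{-1/2}$ costs $\widetilde\Theta(k/\varepsilon^2)$ bits in every norm (Corollary 5.5).

5. **Delay is necessary (Section 5.3).** For one bit per round, we determine the worst-case trade-off between regret and the latency that the player tolerates (Theorem 5.6).

**Related work.** The delay model, the device of processing feedback in observation order, and the wrapper format follow Ryabchenko, Attias, and Roy (2026) and Joulani, György, and Szepesvári (2016). Their reductions take the delays as given and require the base learner to have small drift.

The closest results on communication are those of Mayekar and Tyagi (2020) and Acharya, Canonne, Mayekar, and Tyagi (2021), who treat $\ell_p$ norms with one fixed-length message per gradient. They obtain the Euclidean rate $\sqrt{kT/b}$, and their one-bit lower bound on the cube corresponds to regret $k\sqrt T$. For that particular norm, longer messages help in a simple way, since a sampled coordinate takes only $O(\log k)$ bits. A general norm offers no such structure, and we know of no earlier additive bound for it. Appendix A credits the remaining ideas that we use.

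**Table 1.** Regret over a link of $b\le k$ bits per round, for $T\ge k^2/b$ and no external delays. Logarithms are omitted.

| Norm | Exact gradients | Earlier techniques | This work (tight) |
|---|---|---|---|
| Euclidean | $\sqrt T$ | $\sqrt{kT/b}$ | $\sqrt{kT/b}$ |
| General | $V\sqrt T$ | $V\sqrt{kT/b}$ | $V\sqrt T+\sqrt{kT/b}$ |
| Worst case, $b=1$ | $\sqrt{kT}$ | $k\sqrt T$ | $\sqrt{kT}$ |

## 2 Problem Setting

Let $\|\cdot\|$ be any norm on $\mathbb R^k$, with dual $\|\cdot\|_\star$ and unit balls $\mathbb B$ and $\mathbb B_\star$. Let $\mathcal K$ be a nonempty closed convex domain, and let the bandwidth $b$ be an integer with $1\le b\le k$.

> **Online Convex Optimization over a Shared Link**
>
> *Pre-game:* the adversary fixes convex differentiable losses $f_t$ and delays $d_t\in\{0,\dots,T-t\}$ for $t\in[T]$.
>
> For each round $t=1,\dots,T$:
> 1. The player predicts $x_t\in\mathcal K$ and pays $f_t(x_t)$. Client $t$ stores $g_t=\nabla f_t(x_t)$.
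> 2. Every client $s$ with $s+d_s=t$ *arrives*. The player learns only its index.
> 3. The link provides $b$ slots. In each slot, the player may ask one client that has arrived, in this round or earlier, one yes/no question about its gradient. Unused slots are lost.

Questions may depend on earlier answers and on the player's random seed. As is usual for gradient compression, only the answers are charged. A client never sees another client's gradient, so errors cannot be carried from one client to the next.

A player has *window* $\tau$ if it questions each client only during the $\tau$ rounds starting with that client's arrival. The window is unrestricted unless stated otherwise.

The expected regret against $u\in\mathcal K$ is $\bar R_T(u)=\mathbb E\sum_t(f_t(x_t)-f_t(u))$. For a delay sequence $\mathbf d$, let $\mathfrak R_b(\mathbf d)$ be its minimax value. Let $\mathfrak R_\infty(\mathbf d)$ be the minimax value when $g_s$ is revealed exactly on arrival. Clearly $\mathfrak R_\infty\le\mathfrak R_b$.

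**Regularity assumptions.** We make two assumptions throughout.

**Assumption 2.1.** $\mathcal K\subseteq D\mathbb B$.

**Assumption 2.2.** $\|\nabla f_t(x)\|_\star\le G$ for all $t$ and all $x\in\mathcal K$.

For a deterministic algorithm $\mathcal A$ for delayed online linear optimization, let $\mathrm{Reg}_{\mathcal A}(\mathbf d)$ be its worst-case regret on loss vectors in $G\mathbb B_\star$. Then $\mathfrak R_\infty(\mathbf d)=\inf_{\mathcal A}\mathrm{Reg}_{\mathcal A}(\mathbf d)$. Indeed, convex losses can be linearized, and on linear losses a randomized prediction can be replaced by its mean.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|v|_M=(v^\top Mv)^{1/2}$, and $Z$ for a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\ln(ek)$. In all constructions and proofs we rescale so that $G=D=1$.

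## 3 Progressive Feedback

### 3.1 Service Order

Many clients may arrive at once, while the link has a fixed rate. We therefore keep arrivals in a queue. In each round we *serve* the two waiting clients with the smallest values of $s+2d_s$, or all waiting clients if there are fewer than two. This rule is online, since $d_s$ is known on arrival.

**Lemma 3.1.** *Client $s$ is served no later than round $s+2d_s$.*

Let $s+d'_s$ be the round in which client $s$ is served, capped at $T$. Then $\mathbf d\le\mathbf d'\le2\mathbf d$. If at most two clients arrive in each round before the last, as with a fixed delay, then $\mathbf d'=\mathbf d$.

### 3.2 Layers and Imputed Gradients

A *$j$-bit quantizer* is a measurable map $\mathbb B_\star\to\mathbb B_\star$ with at most $2^j$ values. Given quantizers $Q^0,\dots,Q^{J-1}$, define successively coarser descriptions and their differences by
$$q^J(g)=g,\qquad q^{l-1}(g)=Q^{l-1}(q^l(g)),\qquad \Delta^l(g)=q^l(g)-q^{l-1}(g)\qquad(l\in[J]).$$
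Thus $g=q^0(g)+\sum_l\Delta^l(g)$.

When a client is served, the player reads only $q^0(g)$. It fills in the missing layers in the way that is least favorable to its own prediction $x$, relative to reference points $z^1,\dots,z^J$. Formally, the *imputed gradient* $g'$ maximizes, to within $1/T$,
$$h\mapsto\sum_{l=1}^J\langle\Delta^l(h),x-z^l\rangle\qquad\text{over }\{h\in\mathbb B_\star:q^0(h)=q^0(g)\}.\tag{1}$$

**Lemma 3.2 (Regret decomposition).** *Let $e^l=\Delta^l(g)-\Delta^l(g')$. For every $u$,*
$$\langle g,x-u\rangle\le\underbrace{\langle g',x-u\rangle}_{\text{imputed regret}}+\sum_{l=1}^J\underbrace{\langle e^l,z^l-u\rangle}_{\text{regret of level }l}+\frac1T.$$

*Proof.* Since $q^0(g)=q^0(g')$, we have $g-g'=\sum_le^l$. Hence
$$\langle g,x-u\rangle=\langle g',x-u\rangle+\sum_l\langle e^l,z^l-u\rangle+\sum_l\langle e^l,x-z^l\rangle.$$
The last sum is at most $1/T$ because $g$ is feasible in (1). ∎

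The points $z^l$ are never played. We will generate them with learners called *auditors*, which bet on the imputation errors $e^l$. Each auditor sees only one layer, so it can work at the pace at which that layer is transmitted.

## 4 Online Learning with Local Quantizers

This section constructs the auditors and involves no delays. An invertible linear change of coordinates does not alter the game. By Fact B.1, we may therefore assume that
$$\mathbb E\|Z\|^2\le1,\qquad \mathbb E\|Z\|_\star^2\le\kappa^2k^2,\qquad\text{where }1\le\kappa=O(\ln(ek)).\tag{2}$$
Define a potential and its local metric by
$$\Phi(\theta)=\mathbb E\|\theta+Z\|_\star,\qquad M(\theta)=\nabla^2\Phi(\theta)+I.$$
An auditor with rate $\eta$ starts at $\theta_1=0$ and predicts $z_i=\nabla\Phi(\theta_i)$. On receiving a loss vector $c_i$, it moves to $\theta_{i+1}=\theta_i-\eta c_i$.

**Theorem 4.1.** *For a suitable $a_0=c/\sqrt{\ln(ek)}$, the following hold.*

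*(a) For every $\theta$ and every integer $j\ge0$, there is a $j$-bit quantizer $Q$ with*
$$|g-Q(g)|_{M(\theta)}\le C\sqrt{\kappa/(j+1)}\qquad\text{for all }g\in\mathbb B_\star.$$

*(b) If $\eta|c_i|_{M(\theta_i)}\le a_0$ for all $i$, then for every $u\in\mathbb B$,*
$$\sum_i\langle c_i,z_i-u\rangle\le\frac{\kappa k}\eta+3\eta\sum_i|c_i|_{M(\theta_i)}^2.$$

Part (a) is the reason that the geometry disappears from our bounds. A layer that takes $j$ bits to describe has squared local norm about $1/j$. The link can carry that layer for about one client in $j/b$, and sampling at this rate multiplies the variance by $j/b$. Every layer therefore contributes variance about $1/b$ per round, and part (b) turns this into regret $\sqrt{kT/b}$.

Proofs for Sections 3 and 4 are in Appendices C and D.

## 5 Blackbox Reduction and Main Results

### 5.1 Limited Bandwidth via Delayed First-Order Feedback

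The wrapper has one parameter, an integer $J\ge1$ such that $m:=2^Jb\le2k$. It uses the horizon $T$, but needs no advance knowledge of the delays.

**Messages.** The quantizer $Q^l$ has $j_l$ bits, where $j_0=\lfloor b/4\rfloor$ and $j_l=2^lb$ for $1\le l<J$.

- For $1\le l<J$, a client's *level-$l$ message* is the index of $q^l(g)$. It has $p_l=2^lb$ bits and determines $\widehat\Delta=\Delta^l(g)$.
- The level-$J$ message has $p_J=b$ bits. It encodes an unbiased estimate $\widehat\Delta$ of $\Delta^J(g)$ by the scheme of Fact B.3, applied in the level-$J$ local metric.

**Blocks.** For each level $l$, cut the clients, in service order, into blocks of size $n_l=8Jp_l/b$. Each level has two auditors, one active on odd blocks and the other on even blocks.

> **Algorithm 1: $\mathcal W_{\rm link}(\mathcal A)$**
>
> *Access:* a deterministic algorithm $\mathcal A$ for delayed online linear optimization on $\mathcal K$.
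>
> For round $t=1,\dots,T$:
> 1. Play the prediction $x_t$ of $\mathcal A$.
> 2. For each client $s$ served in this round, in order:
>    - For each $l\in[J]$, let $\theta^l$ and $z^l_s$ be the state and prediction of the active level-$l$ auditor. Let $Q_s^{l-1}$ be the $j_{l-1}$-bit quantizer of Theorem 4.1(a) for $\theta^l$.
>    - Read $q_s^0(g_s)$, compute $g'_s$ from (1) with $x=x_s$, and send $(s,g'_s)$ to $\mathcal A$.
>    - For each level $l$ whose block ends with $s$, draw a uniformly random client from that block. Start reading its level-$l$ message in the next round.
> 3. Give the last $\lceil b/2\rceil$ slots to the levels in cyclic order, continuing the cycle across rounds. When the level-$l$ message of a client $s$ is complete, send $n_l(\widehat\Delta-\Delta_s^l(g'_s))$ to the auditor of its block.

**Theorem 5.1 (Regret of Algorithm 1).** *With the auditor rates given in Appendix E, for every norm, delay sequence, algorithm $\mathcal A$, and comparator $u\in\mathcal K$,*
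$$\bar R_T(u)\le\mathrm{Reg}_{\mathcal A}(\mathbf d')+C\,GD\ln^3(ek)\left[k\sqrt{\frac{T+k}{bm}}+\frac{k\sqrt m}{b}\right].$$

Taking $m\in(k,2k]$ and using $b\le k$ gives the main upper bound.

**Corollary 5.2.** *With the largest admissible $J$,*
$$\bar R_T(u)\le\mathrm{Reg}_{\mathcal A}(\mathbf d')+C\,GD\ln^3(ek)\left[\sqrt{\frac{kT}b}+\frac{k^{3/2}}b\right].$$

By John's theorem, every norm is within a factor $\sqrt k$ of a Euclidean norm. A Euclidean delayed algorithm, such as that of Ryabchenko, Attias, and Roy (2026), therefore has regret $O(GD\sqrt{k(T+d_{\rm tot})})$. Wrapping it shows that **one bit per round suffices for regret $\widetilde O(GD\sqrt{k(T+d_{\rm tot})})$ in every norm** once $T\ge k^2$. With exact gradients and no delay, the minimax regret for the $\ell_\infty$ ball is already of order $GD\sqrt{kT}$.

For shorter horizons, $k\le T\le k^2/b$, it is better to take $m\in(\sqrt{bT},2\sqrt{bT}]$. The added term is then $\widetilde O(GD\,kT^{1/4}b^{-3/4})$.

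### 5.2 Minimax Regret in Every Norm

No norm makes bandwidth substantially cheaper.

**Theorem 5.3.** *Let $\mathcal K=D\mathbb B$. For every norm, horizon, and delay sequence,*
$$\mathfrak R_b(\mathbf d)\ge\frac{c\,GD}{\ln^{3/2}(ek)}\min\left\{T,\sqrt{\frac{kT}b}\right\}.$$

Combining the two bounds gives our main result.

**Theorem 5.4.** *Let $\mathcal K=D\mathbb B$ and $T\ge k^2/b$. For every norm and every delay sequence,*
$$\frac12\mathfrak R_\infty(\mathbf d)+\frac{c\,GD}{\ln^{3/2}(ek)}\sqrt{\frac{kT}b}\;\le\;\mathfrak R_b(\mathbf d)\;\le\;L\,\mathfrak R_\infty(\mathbf d)+C\,GD\ln^3(ek)\sqrt{\frac{kT}b},$$
*where $L=5\log_2T+6$. If at most two clients arrive in each round before the last, one may take $L=1$.*

The same arguments apply to stochastic optimization. There the clients hold independent losses from a common unknown distribution. The optimizer names a point to each client and asks yes/no questions about the gradient at that point.

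**Corollary 5.5.** *For every norm, $\mathcal K=D\mathbb B$, and $\varepsilon\le ck^{-1/2}$, the total number of answers needed to guarantee expected excess risk at most $\varepsilon GD$ is $\widetilde\Theta(k/\varepsilon^2)$.*

### 5.3 The Necessity of Delay

With the largest $J$, Algorithm 1 keeps some clients waiting for about $k/b$ rounds. The next theorem quantifies the cost of refusing to wait.

**Theorem 5.6.** *Let $\mathbf d=0$, $\mathcal K=D\mathbb B$, $T\ge k^3$, and let $\tau$ be an integer with $1\le\tau\le k/b$.*

*(a) There is a norm for which every player with window $\tau$ has worst-case expected regret at least*
$$c\,GD\,\frac kb\sqrt{\frac T{\tau\ln(ek)}}.$$

*(b) If $b=1$ and $\tau\ge10$, then in every norm some player with window $\tau$ has expected regret $\widetilde O(GD\,k\sqrt{T/\tau})$.*

Thus, with one bit per round, a window of $\widetilde\Theta(k)$ rounds is both necessary and sufficient to attain $\widetilde O(\sqrt{kT})$ in all norms.

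## 6 Discussion and Future Work

When transmission causes delay, a spread of delays is better than a uniformly short one. With precise layers sampled rarely and delivered late, the price of bandwidth separates from the prices of geometry and of external delay.

Several questions remain open. First, our bounds need not match for $k/b\ll T\ll k^2/b$. The gap comes from the step-size restriction in Theorem 4.1(b). Removing it by this method would require covering estimates for large level sets of $\Phi$, similar in spirit to the Sudakov minoration problem for log-concave measures (Latała, 2014). Second, the lower bound concerns norm balls, and thinner domains can be cheaper. Finally, our results are information-theoretic. The quantizers are nets of exponential size, and we make no claim of computational efficiency.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
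- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
- Y. Bar-On, Y. Mansour. Non-stochastic bandits with evolving observations. ALT, 2025.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.
- P. Joulani, A. György, C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. AAAI, 2016.
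- R. Latała. Sudakov-type minoration for log-concave vectors. Studia Mathematica, 2014.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. ISIT, 2020.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- K. Quanrud, D. Khashabi. Online learning with adversarial delays. NeurIPS, 2015.
- A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- S. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. JMLR, 2020.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
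- Z. Zukerman, B. Hamoud, K. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.

## A Additional Related Work

**Delay and compression.** Van der Hoeven, Hadiji, and van Erven (2022) combine network delays with bit constraints in Euclidean space. Stich and Karimireddy (2020) analyze compression as a form of delay when the encoder remembers its past errors, which our clients cannot do. Bar-On and Mansour (2025) study bandit observations that are revised over time by the environment.

**Algorithmic ideas.** Sampling expensive corrections rarely is multilevel Monte Carlo (Giles, 2008), which Zukerman, Hamoud, and Levy (2025) applied to gradient compression. Alternating between copies of a learner is due to Weinberger and Ordentlich (2002). The potential $\Phi$ is the Gaussian smoothing of Abernethy, Lee, Sinha, and Tewari (2014). The rule (1) is in the spirit of defensive forecasting (Vovk, Takemura, and Shafer, 2005). Fact B.3 is a variant of the hemisphere mechanism of Duchi, Jordan, and Wainwright (2018).

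**Lower bounds.** Lemma F.1 adapts the Fisher-information method of Barnes, Han, and Özgür (2020) to adaptive message lengths and to scores with only finitely many controlled moments.

## B General Facts

**Fact B.1** (Lewis; Figiel and Tomczak-Jaegermann; Pisier. See Pisier, 1989, Chapters 2–3). *There is $\kappa$ with $1\le\kappa\le C\ln(ek)$ such that every norm on $\mathbb R^k$ satisfies the following.*

*(i) If $F:\mathbb R^k\to\mathbb R^k$ is measurable and bounded, and $H=\mathbb E[F(Z)Z^\top]$, then $\mathbb E\|HZ\|^2\le\kappa^2\,\mathbb E\|F(Z)\|^2$.*

*(ii) After an invertible linear change of coordinates, (2) holds.*

In these coordinates, every $x\in\mathbb B$ has $|x|^2=\mathbb E\langle x,Z\rangle^2\le\kappa^2k^2$. Consequently,
$$\|v\|_\star\le\kappa k|v|\qquad\text{for all }v.\tag{3}$$

**Fact B.2** (see Ledoux and Talagrand, 1991, Chapters 3–4). *Let $\omega$ be uniform on $\{\pm1\}^k$, and let $\|\cdot\|$ be any norm.*

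*(i) (Sudakov.) If $S\subset\mathbb R^k$ contains $N$ points at pairwise Euclidean distance at least $\delta$, then $\delta\sqrt{\ln N}\le C\,\mathbb E\sup_{s\in S}\langle s,Z\rangle$.*

*(ii) (Contraction.) $\mathbb E\|\omega\|^2\le\frac\pi2\mathbb E\|Z\|^2$. If $\theta$ has independent symmetric coordinates in $[-\epsilon,\epsilon]$, then $\mathbb E\|\theta\|\le\epsilon\,\mathbb E\|\omega\|$.*

*(iii) (Kahane–Khintchine.) For $p\ge2$, $(\mathbb E\|\omega\|^p)^{1/p}\le C\sqrt p\,(\mathbb E\|\omega\|^2)^{1/2}$.*

**Fact B.3.** *Let $b\le k$, let $M$ be positive definite, and suppose a client holds $\Delta$ with $|\Delta|_M\le\rho$. Then $b$ randomized questions yield $\widehat\Delta$ with $\mathbb E\widehat\Delta=\Delta$ and $|\widehat\Delta|_M\le\rho\sqrt{3k/b}$ almost surely.*

*Proof.* Change coordinates so that $M=I$. Write $\Delta=\rho\lambda e$ with $|e|=1$ and $\lambda\in[0,1]$. The player draws a uniformly random orthonormal family $w_1,\dots,w_b$ and an independent uniform $Y\in[0,1]$. Let $\zeta=1$ if $Y\le(1+\lambda)/2$, and $\zeta=-1$ otherwise. The client reports the signs $s_i=\zeta\operatorname{sign}\langle w_i,e\rangle$.

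By rotational symmetry, $\mathbb E[s_iw_i]=\lambda\alpha e$, where $\alpha=\mathbb E|\langle w_1,e\rangle|$. The second and fourth moments of $\langle w_1,e\rangle$ are $1/k$ and $3/(k(k+2))$, so Hölder's inequality gives $\alpha\ge1/\sqrt{3k}$. The vector $\widehat\Delta=\frac\rho{\alpha b}\sum_is_iw_i$ is unbiased and has norm $\rho/(\alpha\sqrt b)$. ∎

## C Service Order: Proofs

*Proof of Lemma 3.1.* Let the queue keep running after round $T$, and call $s+2d_s$ the deadline of client $s$. Suppose a client with deadline $r$ is still waiting after round $r$.

Let $[a,r]$ be the longest interval of rounds ending at $r$ in each of which two clients with deadline at most $r$ are served. This interval contains the arrival round of the waiting client. By maximality, no client with deadline at most $r$ was left waiting before round $a$.

Put $w=r-a+1$. We have found $2w+1$ clients whose arrival round and deadline both lie in $[a,r]$. Each of them has $d_s\le w-1$, and hence $s\in[a-w+1,r]$. This interval contains only $2w-1$ integers, a contradiction. ∎

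**Lemma C.1.** *If $\mathbf d\le\mathbf d'\le2\mathbf d$, then $\mathfrak R_\infty(\mathbf d')\le(5\log_2T+6)\,\mathfrak R_\infty(\mathbf d)$.*

*Proof.* Put the rounds with $d_t=0$ in one part. Group the other rounds by the integer $i$ with $2^i\le d_t<2^{i+1}$ and by the residue of $\lceil t/2^i\rceil$ modulo $5$. There are at most $5\log_2T+6$ parts.

Consider $s<t$ in one of the latter parts. If $\lceil s/2^i\rceil=\lceil t/2^i\rceil$, then $s+d_s>t$. Otherwise $t-s>4\cdot2^i>2d_s$. So within every part, the same feedback is available under $\mathbf d$ and under $\mathbf d'$.

On each part, run a separate copy of an algorithm designed for $\mathbf d$, giving it zero losses outside that part. The regrets of the copies add. ∎

## D Online Learning with Local Quantizers: Proofs

Let $X(y)\in\mathbb B$ be the gradient of $\|\cdot\|_\star$ at $y$, which exists almost everywhere. The function $\Phi$ is smooth and convex. Differentiating the Gaussian density gives
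$$\nabla\Phi(\theta)=\mathbb E\,X(\theta+Z),\qquad H:=\nabla^2\Phi(\theta)=\mathbb E[X(\theta+Z)Z^\top].\tag{4}$$
The matrix $H$ is symmetric and positive semidefinite. Write $M=H+I$.

### D.1 Proof of Theorem 4.1(a)

Since $X$ takes values in $\mathbb B$, equation (4) and Fact B.1(i) give $\mathbb E\|HZ\|\le\kappa$. The inequality $h\le h^2/(2\kappa)+\kappa/2$, applied to each eigenvalue of $H$, gives
$$M\preceq\frac{H^2}{2\kappa}+\frac{3\kappa}2I.$$
By Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance. Using this, the triangle inequality, and (2),
$$\mathbb E\sup_{g\in\mathbb B_\star}\langle M^{1/2}g,Z\rangle=\mathbb E\|M^{1/2}Z\|\le\frac{\mathbb E\|HZ\|}{\sqrt{2\kappa}}+\sqrt{\frac{3\kappa}2}\,\mathbb E\|Z\|\le2\sqrt\kappa.$$

Let $\delta=C\sqrt{\kappa/(j+1)}$, and take a maximal subset of $\mathbb B_\star$ that is $\delta$-separated in $|\cdot|_M$. For large enough $C$, Fact B.2(i) shows that its size is less than $2^{(j+1)/2}$. Being an integer, this size is at most $2^j$. By maximality the subset is a $\delta$-net, so we may let $Q$ map each point to a nearest element of it. ∎

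### D.2 Proof of Theorem 4.1(b)

We first show that
$$\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle\le3|v|_M^2\qquad\text{whenever }|v|\le a_0.\tag{5}$$
Let $a=|v|>0$ and $\gamma=\langle v,Z\rangle/a$. Define $\varphi(\gamma)=\mathbb E[\langle X(\theta+Z),v\rangle\mid\gamma]$. The function $\varphi$ is nondecreasing by convexity of the norm, and $|\varphi|\le\kappa ka$ by (3). Put $\varphi_0=\varphi-\varphi(0)$. Then $\gamma\varphi_0(\gamma)\ge0$, and (4) gives $v^\top Hv=\mathbb E[a\gamma\,\varphi_0(\gamma)]$.

By convexity, the left side of (5) is at most
$$\langle\nabla\Phi(\theta+v)-\nabla\Phi(\theta-v),v\rangle=2e^{-a^2/2}\,\mathbb E[\varphi_0(\gamma)\sinh(a\gamma)].$$
The equality follows by shifting the Gaussian density and using $\mathbb E\sinh(a\gamma)=0$.

We have $|\sinh y|\le1.2|y|$ for $|y|\le1$, and $|\sinh y|\le|y|e^{|y|}$ for all $y$. For $a\le1$, the last display is therefore at most
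$$2.4\,v^\top Hv+4\kappa ka^2\,\mathbb E\big[|\gamma|e^{|\gamma|}\,\mathbb I(|\gamma|>1/a)\big].$$
By Cauchy–Schwarz, the expectation is at most $Ce^{-1/(4a^2)}$. If $a\le a_0=c/\sqrt{\ln(ek)}$ with $c$ small enough, the second term is at most $a^2$. This proves (5).

Now suppose the auditor receives $c_1,\dots,c_n$. Since $M\succeq I$, inequality (5) applies to each step $v=-\eta c_i$. Summing gives
$$\Phi(\theta_{n+1})\le\Phi(0)-\eta\sum_i\langle c_i,z_i\rangle+3\eta^2\sum_i|c_i|^2_{M(\theta_i)}.$$
By (2), $\Phi(0)\le\kappa k$. For $u\in\mathbb B$, we also have $\Phi(\theta_{n+1})\ge\langle\theta_{n+1},u\rangle=-\eta\sum_i\langle c_i,u\rangle$. Rearranging proves the claim. ∎

## E Guarantees for the Wrapper: Proof of Theorem 5.1

**Feasibility.** Step 2 of Algorithm 1 uses at most $2j_0\le\lfloor b/2\rfloor$ slots per round, which leaves the slots needed by Step 3.

In any $n_l/4=2Jp_l/b$ consecutive rounds, Step 3 distributes at least $Jp_l$ slots. Level $l$ receives at least $p_l$ of them. The message for a block is therefore complete within $n_l/4$ rounds after that block ends.

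At most two clients are served per round, so the following block ends at least $n_l/2$ rounds later. Hence each level has at most one message in transit, and the update for block $i$ is made before block $i+2$ begins.

Each auditor thus receives immediate feedback on its own sequence of blocks. Its state is constant during a block, and the update for that block is applied at the same state.

For the analysis only, continue service and transmission after round $T$. Close each final incomplete block, weighting its update by its actual size. This changes no prediction.

**Decomposition.** Apply convexity and Lemma 3.2 to each client. The algorithm $\mathcal A$ is deterministic and receives the vectors $g'_s\in\mathbb B_\star$ with delays $\mathbf d'$. Hence, on every realization,
$$\sum_s(f_s(x_s)-f_s(u))\le\mathrm{Reg}_{\mathcal A}(\mathbf d')+1+\sum_{l=1}^J\sum_s\langle e_s^l,z_s^l-u\rangle.\tag{6}$$

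**One level.** Fix $l$. We have $j_{l-1}+1\ge2^lb/8$. By Theorem 4.1(a), every value of $\Delta_s^l$ therefore has norm at most
$$\rho_l=C\sqrt{\kappa/(2^lb)}$$
in the local metric of the active auditor. Put $A_l=\rho_l$ for $l<J$, and $A_J=\rho_J\sqrt{3k/b}$. Using Fact B.3 at level $J$, both $\widehat\Delta$ and $\Delta_s^l(g'_s)$ have local norm at most $A_l$.

Let block $i$ have size $\nu_i\le n_l$, prediction $z_i$, and update $c_i$. The local norm of $c_i$ is at most $2\nu_iA_l$, and $\sum_i\nu_i^2\le n_lT$.

The sampled client and the randomness of Fact B.3 are drawn after the last imputation in the block. Conditionally on everything before that draw, $z_i$ is fixed and $c_i$ has mean $\sum_{s\in\text{block }i}e_s^l$. Thus
$$\mathbb E\sum_s\langle e_s^l,z_s^l-u\rangle=\mathbb E\sum_i\langle c_i,z_i-u\rangle.$$

Give both level-$l$ auditors the rate
$$\eta_l=\min\left\{\sqrt{\frac{\kappa k}{A_l^2n_lT}},\ \frac{a_0}{2n_lA_l}\right\}.$$
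Theorem 4.1(b) applies to each of them, and yields
$$\sum_i\langle c_i,z_i-u\rangle\le\frac{2\kappa k}{\eta_l}+12\eta_lA_l^2n_lT\le14\sqrt{\kappa kT\,A_l^2n_l}+\frac{4\kappa k\,n_lA_l}{a_0}.\tag{7}$$

**Summing over levels.** For $l<J$ we have $n_l=8J2^l$, so
$$A_l^2n_l\le\frac{C\kappa J}b,\qquad\sum_{l<J}n_lA_l\le\frac{CJ\sqrt{\kappa m}}b.$$
For $l=J$ we have $n_J=8J$, so
$$A_J^2n_J\le\frac{C\kappa Jk}{bm},\qquad n_JA_J\le CJ\sqrt{\frac{\kappa k}{bm}}.$$
The sum of (7) over all levels is therefore at most
$$C\kappa J^{3/2}\sqrt{\frac{kT}b}+C\kappa\sqrt J\,k\sqrt{\frac T{bm}}+\frac{C\kappa^{3/2}J}{a_0}\left(\frac{k\sqrt m}b+k\sqrt{\frac k{bm}}\right).$$
Each of $\kappa$, $J$, and $a_0^{-2}$ is $O(\ln(ek))$. Since $m\le2k$, we have $\sqrt k\le\sqrt2\,k/\sqrt m$. The constant $1$ in (6) is absorbed because $k\sqrt{k/(bm)}\ge1/\sqrt2$. Substituting into (6) proves the theorem. ∎

## F Lower Bounds and Minimax Rates: Proofs

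In this appendix, $(P_\theta)_{\theta\in[-\epsilon,\epsilon]^k}$ is a smooth family of laws on $\{\pm1\}^k$ with a common support, and $P_\theta$ has mean $\theta$. Its score is $S(\xi)=\nabla_\theta\ln P_\theta(\xi)$. We call the family *$(\sigma,r)$-regular* if
$$\big(\mathbb E_\theta\langle S(\xi),e\rangle^{2n}\big)^{1/(2n)}\le\sigma\sqrt n\qquad\text{for all }\theta,\ |e|=1,\text{ and integers }1\le n\le r.$$

### F.1 Information in a Transcript

**Lemma F.1.** *Suppose the clients hold independent samples $\xi_t\sim P_\theta$ from a $(\sigma,r)$-regular family. Suppose a deterministic player asks at most $N$ questions in total, and at most $r$ of any one client. Then the Fisher information matrix $\mathcal I(\theta)$ of the transcript satisfies $\operatorname{tr}\mathcal I(\theta)\le6\sigma^2N$.*

*Proof.* The samples consistent with any partial transcript form a product set $\prod_tA_t$. The score of that transcript is therefore $\sum_tY_t$, where $Y_t=\mathbb E_\theta[S(\xi_t)\mid\xi_t\in A_t]$.

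As answers arrive, each $Y_t$ is a martingale starting at zero. Each answer changes only one of these martingales, so they are orthogonal. At the end of the protocol, $\operatorname{tr}\mathcal I(\theta)=\sum_t\mathbb E_\theta|Y_t|^2$.

Fix $t$ and condition on all other samples. The protocol becomes a binary decision tree on $\xi_t$. If the tree asks no question, then $Y_t=0$. Otherwise each leaf $A$ has depth $n_A\in[1,r]$, and Hölder's inequality gives
$$|\mathbb E_\theta[S\mid A]|^2\le\sigma^2n_A\,P_\theta(A)^{-1/n_A}.$$

For $p\in(0,1]$ we have $p^{1-1/n}\le4(p+4^{-n})$, as one sees by comparing $p$ with $4^{-n}$. Kraft's inequality gives $\sum_An_A4^{-n_A}\le\frac12\sum_A2^{-n_A}\le\frac12$. Hence
$$\sum_AP_\theta(A)\,|\mathbb E_\theta[S\mid A]|^2\le4\sigma^2\Big(\sum_AP_\theta(A)n_A+\frac12\Big)\le6\sigma^2\sum_AP_\theta(A)n_A.$$
The last sum is the conditional expected number of questions asked of client $t$. Averaging over the other samples and summing over $t$ proves the lemma. ∎

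### F.2 From Information to Regret

Draw the coordinates of $\theta$ independently with density $\epsilon^{-1}\cos^2(\pi\theta_i/(2\epsilon))$ on $[-\epsilon,\epsilon]$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $\hat\theta$ based on the transcript satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{k^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+k\pi^2/\epsilon^2}.\tag{8}$$
For $W>0$, let $\bar\xi=\xi\,\mathbb I(\|\xi\|_\star\le W)$ and $\bar\theta=\mathbb E_\theta\bar\xi$. Let $U=\mathbb E\|\omega\|$, with $\omega$ uniform on $\{\pm1\}^k$.

**Lemma F.2.** *In the setting of Lemma F.1, suppose that $6\sigma^2N\epsilon^2\le k$ and $\mathbb E|\bar\theta-\theta|^2\le k\epsilon^2/400$. There are losses $f_\xi$ satisfying Assumption 2.2, with means $F_\theta=\mathbb E_\theta f_\xi$, and comparators $u_\theta\in\mathbb B$, such that every point $x$ computed from the transcript satisfies*
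$$\mathbb E[F_\theta(x)-F_\theta(u_\theta)]\ge\frac{ck\epsilon}{UW}.$$
*If $N=bT$, every player that asks at most $r$ questions of each client has worst-case expected regret at least $cTk\epsilon/(UW)$ on $\mathcal K=\mathbb B$.*

*Proof.* Let $\beta=1/(100\epsilon U)$, and define
$$\psi(x)=\max_{\|v\|_\star\le W}\Big\{\langle v,x\rangle-\frac\beta2|v|^2\Big\},\qquad f_\xi(x)=\frac{\psi(x)-\langle\bar\xi,x\rangle}{2W}.$$
The maximizer is unique, so $\psi$ is convex and differentiable with $\|\nabla\psi\|_\star\le W$. Thus Assumption 2.2 holds. A question about a gradient at a known point is a question about $\xi$, so Lemma F.1 applies.

*The player.* Let $v$ be the conditional mean of $\bar\theta$ given the transcript. Then $\|v\|_\star\le W$, and so
$$2W\,\mathbb EF_\theta(x)=\mathbb E[\psi(x)-\langle v,x\rangle]\ge-\frac\beta2\,\mathbb E|v|^2.$$

*The comparator.* Let $E=\{\beta\|\theta\|\le1\}$ and $u_\theta=\beta\theta\,\mathbb I(E)$. By Fact B.2(ii) and Markov's inequality, $\mathbb P(E^c)\le1/100$. Since $\psi(x)\le|x|^2/(2\beta)$,
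$$2WF_\theta(u_\theta)\le\frac\beta2\big(|\theta-\bar\theta|^2-|\bar\theta|^2\big)\,\mathbb I(E).$$

*The difference.* Using $\mathbb E|\bar\theta|^2-\mathbb E|v|^2=\mathbb E|\bar\theta-v|^2$, we obtain
$$2W\,\mathbb E[F_\theta(x)-F_\theta(u_\theta)]\ge\frac\beta2\Big(\mathbb E|\bar\theta-v|^2-\mathbb E\big[|\bar\theta|^2\,\mathbb I(E^c)\big]-\mathbb E|\theta-\bar\theta|^2\Big).$$
By Lemma F.1 and (8), $\mathbb E|\theta-v|^2\ge k\epsilon^2/(1+\pi^2)\ge(0.3)^2k\epsilon^2$. Also $|\theta|^2\le k\epsilon^2$ and $\mathbb E|\theta-\bar\theta|^2\le(0.05)^2k\epsilon^2$. By the triangle inequality in $L^2$, the expression in parentheses is at least
$$\big((0.25)^2-(0.15)^2-(0.05)^2\big)k\epsilon^2\ge k\epsilon^2/30.$$
This proves the first claim.

For the second claim, fix the player's seed and take $f_t=f_{\xi_t}$. The point $x_t$ is chosen before client $t$ is questioned, so it is independent of $\xi_t$ given $\theta$. Hence $\mathbb Ef_t(x_t)=\mathbb EF_\theta(x_t)$. Sum the first claim over $t$ and average over the seed. Some realization of $(\theta,\xi_1,\dots,\xi_T)$ attains at least the average regret. ∎

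### F.3 Proof of Theorem 5.3

Use the coordinates (2), so that $U\le\sqrt{\pi/2}$. Let $P_\theta$ be the product law on $\{\pm1\}^k$ with mean $\theta$.

If $\epsilon\le1/2$, the score coordinates $\xi_i/(1+\theta_i\xi_i)$ are independent, centered, and bounded by $2$. By Hoeffding's inequality, the family is $(\sigma,r)$-regular for every $r$, with an absolute constant $\sigma$. Set $N=bT$ and
$$\epsilon=\min\big\{1/2,\ \sqrt{k/(6\sigma^2N)}\big\}.$$

Apply Fact B.2(ii) and (iii) to $\|\cdot\|_\star$ with $p=\ln(800k)$. Markov's inequality gives a value $W=C\kappa k\sqrt{\ln(ek)}$ for which
$$\delta:=\mathbb P(\|\omega\|_\star>W)\le\frac1{800k}.$$
It remains to bound $\theta-\bar\theta=\mathbb E_\theta[\xi\,\mathbb I(\|\xi\|_\star>W)]$. There are two cases.

- **$k\epsilon^2\ge1$.** Under the prior, the marginal law of $\xi$ is uniform. Jensen's inequality gives $\mathbb E|\theta-\bar\theta|^2\le k\delta\le k^2\epsilon^2\delta$.
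- **$k\epsilon^2<1$.** By symmetry, $\mathbb E_0[\xi\,\mathbb I(\|\xi\|_\star>W)]=0$. Moreover, $\chi^2(P_\theta\,\|\,P_0)\le(1+\epsilon^2)^k-1\le2k\epsilon^2$. Cauchy–Schwarz gives $|\theta-\bar\theta|^2\le2k\epsilon^2\cdot k\delta$.

In both cases, $\mathbb E|\theta-\bar\theta|^2\le k\epsilon^2/400$. Lemma F.2 now gives regret at least $cT\epsilon/\ln^{3/2}(ek)$, as claimed. ∎

### F.4 Proofs of Theorem 5.4 and Corollary 5.5

*Proof of Theorem 5.4.* If $T\ge k^2/b$, then $k^{3/2}/b\le\sqrt{kT/b}\le T$. The lower bound is the average of Theorem 5.3 and the inequality $\mathfrak R_b\ge\mathfrak R_\infty$.

For the upper bound, take the infimum over $\mathcal A$ in Corollary 5.2, and apply Lemmas 3.1 and C.1. Under the stated condition on arrivals, $\mathbf d'=\mathbf d$, so Lemma C.1 is not needed. ∎

*Proof of Corollary 5.5.* Run the wrapper with $b=1$, $\mathbf d=0$, and $T=N$, taking $\mathcal A$ to be gradient descent in John's coordinates. By convexity, the average prediction has expected excess risk $\widetilde O(\sqrt{k/N}+k^{3/2}/N)$. For $\varepsilon\le k^{-1/2}$, this is at most $\varepsilon$ for some $N=\widetilde O(k/\varepsilon^2)$.

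Conversely, use the family of Section F.3 in the first claim of Lemma F.2. Every method that uses $N$ answers has worst-case excess risk at least $c\min\{1,\sqrt{k/N}\}/\ln^{3/2}(ek)$. For $\varepsilon$ below a small constant multiple of $k^{-1/2}$, this forces $N\ge ck/(\varepsilon^2\ln^3(ek))$. ∎

### F.5 Proof of Theorem 5.6

**(a)** A player with window $\tau$ asks each client at most $r=b\tau$ questions.

There are at most $(k+1)^{2r}$ multilinear monomials of degree at most $2r$, including the constant monomial. By Carathéodory's theorem, some law $\mu$ on $\{\pm1\}^k$ matches the uniform law on all of them and has a support $\Xi$ of size at most $(k+1)^{2r}$. Define
$$\|x\|=\max_{\xi\in\Xi}|\langle\xi,x\rangle|.$$
This is a norm because $\mu$ has identity covariance. Every $\xi\in\Xi$ has $\|\xi\|_\star\le1$, so we may take $W=1$, and then $\bar\theta=\theta$. Hoeffding's maximal inequality gives
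$$U\le\sqrt{2k\ln(2|\Xi|)}\le C\sqrt{kr\ln(ek)}.$$

Let $\epsilon=\sqrt{k/(48bT)}$, which is at most $1/(2k)$ because $T\ge k^3$. Set
$$P_\theta(\xi)=(1+\langle\theta,\xi\rangle)\,\mu(\xi).$$
Since $|\langle\theta,\xi\rangle|\le1/2$, this is a probability law. Its mean is $\theta$ and its score is $\xi/(1+\langle\theta,\xi\rangle)$. For $n\le r$ and $|e|=1$, moment matching and Khintchine's inequality give
$$\mathbb E_\theta\langle S,e\rangle^{2n}\le4^n\,\mathbb E_\mu\langle\xi,e\rangle^{2n}=4^n\,\mathbb E\langle\omega,e\rangle^{2n}\le(8n)^n.$$
The family is thus $(\sqrt8,r)$-regular, and $6\sigma^2bT\epsilon^2=k$. Lemma F.2 gives regret at least
$$\frac{cTk\epsilon}U\ge c\,\frac kb\sqrt{\frac T{\tau\ln(ek)}}.$$

**(b)** With $\mathbf d=0$, exactly one client is served per round. A level-$l$ block lasts $n_l$ rounds, and its message takes at most $n_l/4$ further rounds. Since $\max_ln_l=4J2^J$, Algorithm 1 has window $5J2^J$.

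Take the largest $J\ge1$ with $5J2^J\le\tau$. Then $m=2^J$ satisfies $c\tau/\ln(ek)\le m\le\tau\le k$. Let $\mathcal A$ be gradient descent in John's coordinates. Theorem 5.1 bounds the regret by
$$\widetilde O\big(\sqrt{kT}+k\sqrt{T/\tau}+k\sqrt\tau\big).$$
The middle term dominates because $\tau\le k$ and $T\ge k^3$. ∎
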